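# SELECTION CONSISTENCY OF THE REGULARIZED LASSO: AN ELEMENTARY PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract:** The regularized LASSO (RLASSO) of Li and Shao (2015) uses an adaptively thresholded covariance matrix in the LASSO criterion and then thresholds the solution. We give a short proof of its selection consistency from one scalar Chernoff bound, with no appeal to a theorem on covariance estimation or moderate deviations. The idea is to allow some sample covariances to have large errors and to show that no row contains many of them. The proof also gives a smaller error probability, for wider ranges of all three tuning parameters. One hypothesis of the main theorem of Li and Shao must be corrected, because it omits a factor that comes from the growth of the dimension. We prove all conclusions of the theorem under the corrected hypothesis, and give a Gaussian counterexample for every choice of exponents that the correction excludes.

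**Key words and phrases:** Adaptive thresholding, Chernoff bound, LASSO, selection consistency, sparse covariance matrix.

## 1. Introduction

Suppose that we observe
$$y_k=\mu+x_k'\beta+\sigma_k\varepsilon_k,\qquad k=1,\dots,n,\tag{1.1}$$
and wish to find $\mathcal M_\beta=\{j:\beta_j\ne0\}$. The covariate vectors $x_k=(x_{k1},\dots,x_{kp})'$ are i.i.d. with mean $0$ and a covariance matrix $\Sigma=(\rho_{ij})$ having unit diagonal. The errors $\varepsilon_k$ are i.i.d. with mean $0$ and variance $1$, and are independent of the covariates. The intercept $\mu$ is fixed, while the dimension grows as $\log p\asymp n^\tau$.

The LASSO (Tibshirani (1996)) essentially needs an irrepresentable condition to recover $\mathcal M_\beta$ (Zhao and Yu (2006)). Jeng and Daye (2011) inserted a thresholded covariance matrix in its criterion and proved sign consistency under a population version of that condition. Yang, Lozano, and Ravikumar (2014) studied related closed-form estimators. Li and Shao (2015) used the adaptive thresholds of Cai and Liu (2011), and also thresholded the solution. Their main result, Theorem 1, asserts selection consistency with no irrepresentable condition.

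Their route is to estimate $\Sigma\beta$ and $\Sigma$ separately, and the second task rests on the theory of Cai and Liu (2011). That theory keeps the errors of all $p^2$ sample covariances below their thresholds. At the usual threshold constant $\delta=2$, a union bound does this only by virtue of the factor $(\log p)^{-1/2}$ in the normal tail. It therefore calls for sharp moderate deviation estimates for studentized means.

The purpose of this paper is to give a proof that needs none of this. We let errors exceed their thresholds, and count how many do so in one row. Many such errors would include a fixed number of nearly uncorrelated ones, and a Chernoff bound for their sum rules this out. The rest is a row sum and the optimality condition of the LASSO. Hard and soft thresholding are handled together, and no concentration result for the estimator of $\Sigma\beta$ is needed.

The theorem cannot be proved exactly as printed, because it is false for some of the exponents it admits. In the notation of Section 3, its hypothesis $\alpha_2+\alpha_3<(1-q)/2$ must read $\alpha_2+\alpha_3<(1-\tau)(1-q)/2$. We prove the theorem, with stronger conclusions, whenever the latter inequality holds, and we disprove it whenever that inequality fails.

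Section 2 defines the procedure and Section 3 states the results. Section 4 compares them with the published statement, and Section 5 records the sources of the ideas used. Complete proofs are in the Appendix.

## 2. The Methodology

Let $X$ be the matrix with rows $x_k'$, and put
$$S=(\hat\sigma_{ij})=\frac{X'X}{n},\qquad g=\frac{X'y}{n},\qquad \omega=\Big(\frac{\log p}{n}\Big)^{1/2}.$$
From now on $x$ is a generic covariate vector, and $x_i,x_j,x_l$ are its components. The variance $\theta_{ij}=\mathrm{Var}(x_ix_j)$ is estimated by
$$\hat\theta_{ij}=\frac1n\sum_{k=1}^n(x_{ki}x_{kj}-\hat\sigma_{ij})^2.$$
For a constant $\delta$, the adaptive thresholds are $T_{ij}=\delta\omega\hat\theta_{ij}^{1/2}$. We let $\hat\Sigma=(\hat\sigma^*_{ij})$ be any symmetric estimator such that
$$|\hat\sigma^*_{ij}-\hat\sigma_{ij}|\le T_{ij},\qquad\text{and}\qquad \hat\sigma^*_{ij}=0\ \text{ if }\ |\hat\sigma_{ij}|\le T_{ij}.\tag{2.1}$$
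This covers hard thresholding and all the rules of Cai and Liu (2011).

The RLASSO computes a solution $\tilde\beta$ of
$$\min_b\Big(\frac{b'\hat\Sigma b}{2}-g'b+\lambda_n\|b\|_1\Big)\tag{2.2}$$
and selects $\widehat{\mathcal M}_\beta=\{j:|\tilde\beta_j|>t_n\}$. If (2.2) has no solution, we count the selection as incorrect. The columns of $X$ may also be centered and scaled empirically before the procedure is applied. Section A.3 shows that this changes neither of our theorems.

For a symmetric matrix $A$, $\|A\|_1$ is the largest absolute row sum. It bounds the spectral norm, and $\|Au\|_\infty\le\|A\|_1\|u\|_\infty$.

## 3. Asymptotic Results

For constants $h,q\in[0,1)$, with $0^0=0$, define
$$s_h=\sum_j|\beta_j|^h,\qquad r_q=\max_i\sum_j|\rho_{ij}|^q,\qquad v_p=\|\Sigma^{-1}\|_1,$$
and let $\mathcal M_{\beta,t}=\{j:|\beta_j|>t\}$. The first three conditions are those of Li and Shao (2015), with positive constants $m$ and $M$.

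(C1) $\mathrm E\exp(mx_j^2)\le M$ for all $j$, and $\mathrm E\exp(m\varepsilon_1^2)\le M$.

(C2) $0<\sigma_k\le M$ for all $k$, and $\|\beta\|_\infty\le M$.

(C3) $\log p\asymp n^\tau$ with $0<\tau<1/3$, and $\min_{i,j}\theta_{ij}\ge m$.

Our only probabilistic tool is the following bound.

**Lemma 1.** *Let $\log p\asymp n^\tau$ with $0<\tau<1/3$, and let $a,c,C_0,V$ be positive constants. Suppose that $W_1,\dots,W_n$ are independent, with $\mathrm EW_k=0$, $\mathrm EW_k^2\le V$, and $\mathrm E\exp(c|W_k|^{1/2})\le C_0$. Then*
$$P\Big(\frac1n\sum_{k=1}^nW_k\ge a\omega\Big)\le2p^{-a^2/(2V)}$$
*for $n\ge n_0$, where $n_0$ does not depend on the distributions of the $W_k$.*

Given $a>\sqrt2$, call the entry $(i,j)$ *exceptional* if $|\hat\sigma_{ij}-\rho_{ij}|>a\omega\theta_{ij}^{1/2}$. The next lemma is the main step.

**Lemma 2.** *Assume* (C1) *and* (C3). *For any $a>\sqrt2$ and $K>0$ there is a constant $C$ such that, with probability $1-O(p^{-K})$, every row has at most $Cr_q$ exceptional entries.*

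The third lemma is deterministic.

**Lemma 3.** *Let $\Gamma$ be symmetric and positive definite, and let $v=\|\Gamma^{-1}\|_1$. If $v\|\hat\Sigma-\Gamma\|_1\le1/2$ and $\lambda_n\ge0$, then* (2.2) *has a unique solution, and for every vector $b$,*
$$\|\tilde\beta-b\|_\infty\le2v\big(\|g-\hat\Sigma b\|_\infty+\lambda_n\big).$$

**Theorem 1.** *Assume* (C1)–(C3) *and*

(C4°) *$s_h\asymp n^{\alpha_1}$, $r_q\asymp n^{\alpha_2}$, and $v_p\asymp n^{\alpha_3}$, with positive exponents such that*
$$\alpha_1+\alpha_3<\frac{1-\tau}{2},\qquad \alpha_2+\alpha_3<\frac{(1-\tau)(1-q)}{2}.$$
*Let $\delta>\sqrt2$ and $0\le\lambda_n=O(s_h\omega)$, and fix any $K>0$. With probability $1-O(p^{-K})$, problem* (2.2) *has a unique solution and, for a constant $C$,*
$$\|\tilde\beta-\beta\|_\infty\le Cv_ps_h\omega.\tag{3.1}$$
*Let $t_n=M_2n^{-\eta}$ with $M_2>0$ and $0<\eta<(1-\tau)/2-\alpha_1-\alpha_3$, and let $0<a_n-1\asymp(\log n)^{-1}$. Then*
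$$1-P\big(\mathcal M_{\beta,a_nt_n}\subset\widehat{\mathcal M}_\beta\subset\mathcal M_{\beta,t_n/a_n}\big)=O(p^{-K}).\tag{3.2}$$
*If in addition*

(C5) *$\liminf_n n^\kappa\min_{j\in\mathcal M_\beta}|\beta_j|>0$ for some $\kappa<\eta$,*

*then*
$$P\big(\widehat{\mathcal M}_\beta\ne\mathcal M_\beta\big)=O(p^{-K}).\tag{3.3}$$

The two inequalities in (C4°) have separate roles. The first makes the error in (3.1) vanish. The second says that $v_pr_q\omega^{1-q}\to0$, and it is used only to verify the hypothesis of Lemma 3. This is why $\alpha_2$ does not restrict $\eta$.

## 4. Comparison with the Published Theorem

Condition (C4) of Li and Shao (2015) is (C4°) with its last inequality replaced by $\alpha_2+\alpha_3<(1-q)/2$. They take $\delta\ge2$ and $\lambda_n=M_1\omega^2$, and they also require $\eta<(1-q)/2-\alpha_2-\alpha_3$. All these choices of tuning parameters are allowed in Theorem 1. Their bound for the left side of (3.2) has order
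$$\exp\Big\{-\frac{Cn^{1-2\alpha_1-2\alpha_3-2\eta}}{(\log n)^2}\Big\}+p^{2-\delta}n^{-1/2}\big(n^{\alpha_2+\alpha_3+\eta}\log n\big)^{1/(1-q)}.\tag{4.1}$$
Their bound for the left side of (3.3) is the same without the logarithms. Both exceed $p^{2-\delta}n^{-1/2}$, which exceeds $p^{-\delta}$ for large $n$. Under (C4°), both published conclusions therefore follow from Theorem 1 with $K=\delta$.

The remaining exponents are settled by the following result, which is not used in the proof of Theorem 1.

**Theorem 2.** *Let $0<\tau<1/3$ and $h,q\in[0,1)$, and let $\alpha_1,\alpha_2,\alpha_3>0$ satisfy*
$$\alpha_1+\alpha_3<\frac{1-\tau}{2},\qquad \alpha_2+\alpha_3\ge\frac{(1-\tau)(1-q)}{2}.\tag{4.2}$$
*There are Gaussian models* (1.1) *satisfying* (C1)–(C3), *with $\beta\in\{0,1\}^p$, $s_h\asymp n^{\alpha_1}$, $r_q\asymp n^{\alpha_2}$, and $v_p\asymp n^{\alpha_3}$, that have the following property. For any $\delta>\sqrt2$, any rule* (2.1), *any $0\le\lambda_n=O(\omega)$, and any $t_n\to0$,*
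$$P\big(\text{(2.2) has a unique solution and }\widehat{\mathcal M}_\beta\not\subset\mathcal M_\beta\big)\to1.$$

These models satisfy (C5) with $\kappa=0$. Thus, whenever the exponents satisfy (C4) but not (C4°), both error probabilities can tend to one while the published bounds tend to zero. An example is $q=0$, $\tau=1/4$, $(\alpha_1,\alpha_2,\alpha_3)=(0.1,0.3,0.1)$, and $\eta=0.05$. Hence Theorem 1 covers every choice of exponents for which the published theorem is true.

The failure comes from correlations of size $\omega$. Thresholding erases each of them, although together they may account for most of the smallest eigenvalue of $\Sigma$.

## 5. Discussion

The contributions of this paper are the counting argument of Lemma 2 and the counterexample. The other steps are familiar.

- Lemma 1 is a classical truncation argument; see Nagaev (1979) for a survey.
- Inequality (A.1) is a form of Bessel's inequality. Fan and Song (2010) used the same idea to bound the size of a screened model.
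- The row sum leading to (A.4) follows Bickel and Levina (2008).
- Sup-norm bounds derived from the optimality condition appear in Lounici (2008).
- The closest analysis is that of Jeng and Daye (2011). They also bound the effect of replacing $S$ by $\hat\Sigma$ through the threshold, as in (A.5). On the active variables they assume the analogue of $v_pr_0\omega\to0$.
- Guillot and Rajaratnam (2012) showed how thresholding can destroy positive definiteness. In our example $\hat\Sigma$ stays positive definite, but it gives the wrong solution.

Cai and Liu (2011) showed that $\delta\ge2$ is needed to recover the support of $\Sigma$. This is consistent with our range $\delta>\sqrt2$, since the RLASSO tolerates a few spurious entries in each row of $\hat\Sigma$.

Our comparison with Li and Shao (2015) is based on the statements in their article; its web appendix was not consulted. We have not treated their Theorems 2–4, on polynomial tails and sparse $\Sigma^{-1}$.

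## Appendix: Proofs

Throughout, $n$ is large. The letter $C$ denotes constants that may change from line to line and may depend on $K$, but not on $n$ or on any index.

### A.1. Proofs of Lemmas 1–3 and Theorem 1

**Proof of Lemma 1.** Since $\tau<1/3$, we have $n\omega^3=\omega\log p\to0$. Put $t=a\omega/V$ and $F_k=\{t|W_k|^{1/2}\le c/2\}$. By Markov's inequality, some $F_k$ fails with probability at most $nC_0e^{-c^2/(2t)}$, which is eventually smaller than any fixed power of $1/p$.

We use $e^u\le(1+u+u^2/2)+|u|^3e^{|u|}$, in which the bracket is positive. On $F_k$ we have $t|W_k|\le c|W_k|^{1/2}/2$. Hence
$$\mathrm E\big[e^{tW_k}I(F_k)\big]\le1+\frac{t^2V}{2}+t^3\,\mathrm E\big[|W_k|^3e^{c|W_k|^{1/2}/2}\big]\le\exp\Big(\frac{t^2V}{2}+Ct^3\Big).$$
The probability that all $F_k$ hold and $\sum_kW_k\ge na\omega$ is therefore at most
$$\exp\big(-nta\omega+nt^2V/2+Cnt^3\big)=\{1+o(1)\}\,p^{-a^2/(2V)}.\qquad\square$$

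We apply Lemma 1 to centered polynomials $W$ of degree at most four, with bounded coefficients, in a bounded number of variables $\zeta_i$ obeying the bound in (C1). Its moment conditions then hold uniformly, because $|W|^{1/2}\le C(1+\max_i\zeta_i^2)$.

**Proof of Lemma 2.** Fix a row $i$, and let $\xi_j=(x_ix_j-\rho_{ij})/\theta_{ij}^{1/2}$. These variables have mean $0$ and variance $1$. The entry $(i,j)$ is exceptional when the sample mean of $\xi_j$ exceeds $a\omega$ in absolute value.

For fixed $j$, put $u=\mathrm E(\xi_jx_i\,x)\in\mathbb R^p$. The Cauchy–Schwarz inequality and $\|\Sigma\|_1\le r_q$ give
$$\|u\|_2^2=\mathrm E(\xi_jx_i\,u'x)\le C(u'\Sigma u)^{1/2}\le Cr_q^{1/2}\|u\|_2.$$
Since $\mathrm E\xi_j\xi_l=u_l/\theta_{il}^{1/2}$ and $\theta_{il}\ge m$, it follows that
$$\sum_{l=1}^p(\mathrm E\xi_j\xi_l)^2\le C_1r_q\tag{A.1}$$
for a constant $C_1$.

Let $L$ be a fixed positive integer, and call $j$ and $l$ *linked* if $|\mathrm E\xi_j\xi_l|>L^{-2}$. This relation is not random. By (A.1), each index is linked to at most $C_1L^4r_q$ indices, itself included.

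Suppose that row $i$ has more than $C_1L^5r_q$ exceptional entries. Pick one, discard those linked to it, and repeat. This yields $L$ pairwise unlinked exceptional indices $j_1,\dots,j_L$. For suitable signs, the variable
$$W=\pm\xi_{j_1}\pm\dots\pm\xi_{j_L}$$
then has sample mean above $La\omega$.

For each fixed choice of the row, the unlinked indices, and the signs, $\mathrm EW^2\le L+1$. There are at most $2^Lp^{L+1}$ choices. By Lemma 1, some row has more than $C_1L^5r_q$ exceptional entries with probability at most
$$2^{L+1}p^{\,L+1-a^2L^2/\{2(L+1)\}}.$$
Since $a^2>2$, the exponent is below $-K$ for a sufficiently large fixed $L$. $\square$

**Proof of Lemma 3.** The eigenvalues of $\Gamma$ are at least $1/v$, so those of $\hat\Sigma$ are at least $1/(2v)$. Thus (2.2) has a unique solution, and its optimality condition gives $\|\hat\Sigma\tilde\beta-g\|_\infty\le\lambda_n$. For $u=\tilde\beta-b$,
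$$\|u\|_\infty\le v\|\Gamma u\|_\infty\le v\|\hat\Sigma u\|_\infty+\tfrac12\|u\|_\infty\le v\big(\lambda_n+\|g-\hat\Sigma b\|_\infty\big)+\tfrac12\|u\|_\infty.\qquad\square$$

**Proof of Theorem 1.** Fix $a\in(\sqrt2,\delta)$. By Lemmas 1 and 2 and a union bound, the following event has probability $1-O(p^{-K})$: each row has at most $Cr_q$ exceptional entries, and for all $i,j$ the averages over $k$ of
$$x_{kj},\qquad \sigma_k\varepsilon_k,\qquad x_{kj}\sigma_k\varepsilon_k,\qquad x_{ki}x_{kj},\qquad x_{ki}^2x_{kj}^2$$
are within $C\omega$ of their expectations. We work on this event. Since $\hat\theta_{ij}=n^{-1}\sum_kx_{ki}^2x_{kj}^2-\hat\sigma_{ij}^2$ and $g-S\beta=n^{-1}\sum_kx_k(\mu+\sigma_k\varepsilon_k)$,
$$|\hat\sigma_{ij}-\rho_{ij}|\le C\omega,\qquad|\hat\theta_{ij}-\theta_{ij}|\le C\omega,\qquad\|g-S\beta\|_\infty\le C\omega.\tag{A.2}$$
In particular $T_{ij}=\{\delta+o(1)\}\omega\theta_{ij}^{1/2}\le C\omega$ uniformly. By (2.1), every entry satisfies $|\hat\sigma^*_{ij}-\rho_{ij}|\le C\omega$.

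If $(i,j)$ is not exceptional and $|\rho_{ij}|\le(\delta-a)m^{1/2}\omega/2$, then
$$|\hat\sigma_{ij}|\le\tfrac12(a+\delta)\,\omega\theta_{ij}^{1/2}\le T_{ij},\tag{A.3}$$
so that $\hat\sigma^*_{ij}=0$. Thus every entry that is not exceptional satisfies
$$|\hat\sigma^*_{ij}-\rho_{ij}|\le C\min(|\rho_{ij}|,\omega)\le C|\rho_{ij}|^q\omega^{1-q}.$$
Summing along a row and using (C4°), we get
$$\|\hat\Sigma-\Sigma\|_1\le Cr_q\omega^{1-q}+Cr_q\omega=o(1/v_p).\tag{A.4}$$
Also, since $\|\beta\|_1\le M^{1-h}s_h$ and $s_h\to\infty$,
$$\|g-\hat\Sigma\beta\|_\infty\le\|g-S\beta\|_\infty+\|\beta\|_1\max_{i,j}T_{ij}\le Cs_h\omega.\tag{A.5}$$
Lemma 3 with $\Gamma=\Sigma$ and $b=\beta$ now gives existence, uniqueness, and (3.1).

The right side of (3.1) has order $n^{\alpha_1+\alpha_3-(1-\tau)/2}=o(t_n/\log n)$. It is therefore smaller than both $a_nt_n-t_n$ and $t_n-t_n/a_n$, which gives the two inclusions in (3.2). Under (C5), both $\mathcal M_{\beta,a_nt_n}$ and $\mathcal M_{\beta,t_n/a_n}$ equal $\mathcal M_\beta$ for large $n$. This gives (3.3). $\square$

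### A.2. Proof of Theorem 2

*The model.* Take $p=\lceil\exp(n^\tau)\rceil$, fix an integer $d$ with $1/(2d)<\min(\alpha_1,\alpha_2)$, and put
$$s=\lceil n^{\alpha_1}\rceil,\qquad\ell=\big\lceil(n^{-\alpha_3}/\omega)^{1/d}\big\rceil,\qquad N=\ell^d,\qquad R=\lceil n^{\alpha_2}\omega^{-q}\rceil.$$
By (4.2) and the choice of $d$,
$$N\omega\asymp n^{-\alpha_3},\qquad s=o(N),\qquad\ell=o(s),\qquad\ell+N\omega^q=O(n^{\alpha_2}).\tag{A.6}$$

Label the first $N$ variables by the words in $\{1,\dots,\ell\}^d$. Let $G$ be the $N\times N$ matrix whose entry is $1/\{d(\ell-1)\}$ when two words differ in exactly one position, and $0$ otherwise. With $e_N$ denoting the vector of $N$ ones, define
$$B=(1-\omega)I_N-(1-\omega-s\omega)G,\qquad A=B+\omega e_Ne_N',\qquad H=(1-\omega)I_R+\omega e_Re_R',$$
$$\Sigma=\mathrm{diag}(A,H,I_{p-N-R}),\qquad\Gamma=\mathrm{diag}(B,I_{p-N}).$$
Let $x\sim N(0,\Sigma)$, $\varepsilon_k\sim N(0,1)$, $\mu=0$, and $\sigma_k=1$. Let the first $s$ components of $\beta$ be $1$ and the others $0$, so that $s_h=s$.

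*The hypotheses.* Let $Q_t$ be the projection that averages over the $t$th letter of a word. Then
$$G=\frac{1}{d(\ell-1)}\sum_{t=1}^d(\ell Q_t-I).$$
Form the $2^d$ products obtained by choosing $Q_t$ or $I-Q_t$ for each $t$. They are mutually orthogonal projections that sum to $I$, and each has $\|\cdot\|_1$ norm at most $2^d$. On the range of $Q_1\cdots Q_d=e_Ne_N'/N$, the matrix $G$ acts as $1$. On each other range it acts as a scalar in $[-1,1-1/d]$.

Thus $B$ and $A$ have eigenvalues $s\omega$ and $(N+s)\omega$ along $e_N$, and their other eigenvalues lie in $[1/(2d),2]$. Both are positive definite, and their spectral decompositions give
$$\|\Gamma^{-1}\|_1\le\frac{C}{s\omega},\qquad\|A^{-1}\|_1=\frac1{(N+s)\omega}+O(1)\asymp n^{\alpha_3}.$$
Moreover,
$$H^{-1}=\frac1{1-\omega}\Big(I_R-\frac{\omega e_Re_R'}{1-\omega+R\omega}\Big)$$
satisfies $\|H^{-1}\|_1\le2/(1-\omega)$. Hence $\Sigma$ is a correlation matrix with $v_p\asymp n^{\alpha_3}$.

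The sum $\sum_j|\rho_{ij}|^q$ is at most $d\ell+N\omega^q$ in a row of $A$, and equals $1+(R-1)\omega^q$ in a row of $H$. By (A.6), $r_q\asymp n^{\alpha_2}$. Conditions (C1)–(C3) hold because the model is Gaussian, with $\theta_{ij}=1+\rho_{ij}^2$.

*The matrix $\hat\Sigma$ is close to $\Gamma$.* Fix $a\in(\sqrt2,\delta)$, and note that $N+R=p^{o(1)}$. With probability tending to one, (A.2) holds together with the following.

1. For all $i,j\le N+R$, $|\hat\sigma_{ij}-\rho_{ij}|\le\omega/3$. This follows from Lemma 1 and a union bound.
2. The first $N+R$ rows and columns have no exceptional entry. By Lemma 1, this fails with probability at most $4(N+R)p^{1-a^2/2}$.
3. Each row of the identity block has at most $C$ exceptional entries. This follows from Lemma 2, since that block of $S$ is distributed as the corresponding block when $\Sigma=I_p$.

Since $\delta>4/3$ and $\theta_{ij}\ge1$, statement 1 shows that all entries with $\rho_{ij}=\omega$ are set to zero. By (A.3), so are all entries with $\rho_{ij}=0$ that are not exceptional. Each row of $\hat\Sigma-\Gamma$ therefore has at most $C\ell$ nonzero entries. Each is $O(\omega)$, by (2.1), (A.2), and the fact that the entries of $\Sigma-\Gamma$ lie in $[0,\omega]$. Thus
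$$\|\hat\Sigma-\Gamma\|_1\le C\ell\omega=o(s\omega),$$
and Lemma 3 applies to $\Gamma$.

*The solution is close to the wrong vector.* Let $b$ be obtained from $\beta$ by adding $1$ to each of its first $N$ components. Since $Be_N=s\omega e_N$, we have $\Gamma b=\Sigma\beta$.

The response is normal with variance $1+\beta'\Sigma\beta\le3s$. Lemma 1, applied to the centered versions of $\pm x_{kj}y_k/\sqrt s$, gives $\|g-\Sigma\beta\|_\infty\le C\sqrt s\,\omega$ with probability tending to one. Since $\|b\|_\infty=2$, Lemma 3 yields a unique solution with
$$\|\tilde\beta-b\|_\infty\le\frac{C}{s\omega}\big(\sqrt s\,\omega+\ell\omega+\lambda_n\big)\to0.$$
All of the first $N$ variables are therefore selected, although only $s=o(N)$ of them belong to $\mathcal M_\beta$. $\square$

### A.3. Empirical standardization

Suppose that the procedure is applied to $z_{kj}=(x_{kj}-\bar x_j)/d_j$, where $d_j^2=\hat\sigma_{jj}-\bar x_j^2$. Mark the resulting quantities by a superscript $z$, and keep the definition of exceptional entries in terms of the original data.

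On the event used for (A.2), $\bar x_j=O(\omega)$ and $d_j=1+O(\omega)$, and the empirical fourth moments are bounded. Expanding the products and using Hölder's inequality gives, uniformly in $i$ and $j$,
$$\hat\sigma^z_{ij}=\{1+O(\omega)\}\hat\sigma_{ij}+O(\omega^2),\qquad\hat\theta^z_{ij}=\hat\theta_{ij}+O(\omega).$$
The first two bounds in (A.2) therefore persist. Every entry shown above to be set to zero was below its threshold by a fixed multiple of $\omega$, so it is still set to zero. Hence the bounds on $\|\hat\Sigma-\Sigma\|_1$ and $\|\hat\Sigma-\Gamma\|_1$ are unchanged.

With $D=\mathrm{diag}(d_j)$,
$$g^z-S^z\beta=S^z(D-I)\beta+\frac1n\sum_kz_k\sigma_k\varepsilon_k.$$
Since $|\hat\sigma^z_{ij}|\le1$, this vector has sup-norm at most $C\omega(\|\beta\|_1+1)$. So (A.5) holds, and Theorem 1 follows as before.

In Theorem 2, $\|g\|_\infty$ and $\bar y$ are bounded with probability tending to one. Hence $g^z_j=(g_j-\bar x_j\bar y)/d_j=g_j+O(\omega)$, and the last step of that proof is also unchanged.
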